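\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\uh}{\underline{h}}

\begin{document}
\title[Regret bounds without convexity]{Regret Bounds without Convexity for Element-wise Adaptive Gradient Methods with Energy and Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the regret bound of element-wise adaptive gradient methods does not require convexity once the loss is small. Every finite family of locally Lipschitz subanalytic losses on a box has a threshold of excess loss below which the convex bound holds, up to one logarithmic factor. The threshold and the constant are the same for all non-increasing element-wise step sizes, however large the ratios between coordinates become. The result allows momentum, nonsmooth losses, degenerate minimizers and stochastic gradients. It yields an energy-dependent regret bound for AEGDM at every base learning rate, and the coordinate-wise bound of AdaGrad, with no dependence of the rate on a \L ojasiewicz exponent. The proof constructs a substitute for the squared distance to a minimizer, uniformly over all diagonal metrics. The element-wise structure is essential: an arbitrarily small correlation between two coordinates in the preconditioner can cause linear regret at arbitrarily small loss.
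\end{abstract}

\maketitle

\section{Introduction}
Adaptive gradient methods such as AdaGrad \cite{DHS,MS} and AMSGrad \cite{RKK} give each coordinate its own step size. Their theory rests on one estimate. If the losses are convex, the domain is bounded, and the step sizes $h_{t,i}$ do not increase with $t$, then the regret after $T$ rounds with gradients $g_t$ is at most a constant multiple of
\begin{equation}\label{BT}
B_T=\sum_{i=1}^n\frac1{h_{T,i}}+\sum_{t=0}^{T-1}\sum_{i=1}^n h_{t+1,i}\,g_{t,i}^2 .
\end{equation}
The ratio of the largest step size to the smallest does not multiply this bound. This is what permits a method to treat different coordinates very differently.

The method AEGDM of Liu and Tian \cite{LT22}, which adds momentum to their AEGD \cite{LT20}, uses this freedom to an extreme. Each step size is proportional to an energy variable that can only decrease. Different energies may decay at unrelated rates, including exponential ones. Liu and Tian prove energy stability for every base learning rate, and an energy-dependent regret bound for convex losses. For nonconvex losses they bound only a weighted gradient norm.

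The same division runs through the theory of adaptive methods. The losses of neural networks are nonconvex, often nonsmooth, and may have singular sets of minimizers. A bound on the gradient can be converted into a bound on the loss by the \L ojasiewicz inequality, but the rate then deteriorates with the degeneracy of the minimizer. For a nonsmooth loss the subgradients need not become small at all. This leads to the following question.

\smallskip
{\bf Does the regret bound of element-wise adaptive methods survive without convexity, no matter how far apart the step sizes of different coordinates drift?}
\smallskip

Some restriction is unavoidable, since a method that starts at a non-global local minimizer may stay there. We prove that, for subanalytic losses, it is enough to restrict the size of the loss. The main contributions are the following.
\begin{itemize}
\item We prove the bound \eqref{BT}, up to a logarithm, below a loss threshold that does not depend on the step sizes (Theorems \ref{thm:online} and \ref{thm:stoch}). Near a common local minimizer the bound holds with no further condition.
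\item We deduce nonconvex regret bounds for AEGDM and AdaGrad. For smooth losses without spurious critical points, stochastic AdaGrad has rate $\log T/\sqrt T$ in function value as long as it stays in a fixed box.
\item We construct for every diagonal metric a potential whose gradient satisfies an Euler-type identity for all the losses at once, with constants independent of the metric (Theorem \ref{thm:pot}).
\item We show that this uniformity fails for non-diagonal preconditioners (Theorem \ref{thm:full}). The convex theory makes no such distinction.
\end{itemize}

\subsection{Further related work}
For smooth nonconvex losses, AdaGrad-type step sizes are known to drive the gradient to zero \cite{LO,WWB}. Rates in function value are available under quasar-convexity \cite{HSS,LNEN}, which assumes essentially the inequality used in the convex proof. They are also available under a Kurdyka--\L ojasiewicz inequality, where they depend on its exponent \cite{FEHK}. Ibragimov and Jentzen \cite{IJ} prove convergence of bounded trajectories for many adaptive methods on smooth Kurdyka--\L ojasiewicz objectives. Their preconditioners have bounded condition number.

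For nonsmooth tame losses, the projection formula of \cite{BDLS} leads to asymptotic stationarity of the stochastic subgradient method \cite{DDKL}. The works closest to ours are those of Lai and Song \cite{LS}, who use Lipschitz stratifications to prove convergence of subgradient sequences, and of Chzhen and Schechtman \cite{CS}, who obtain rates for semialgebraic functions. Both use scalar step sizes and follow the iterates from stratum to stratum. A stratification that is Lipschitz for one metric can lose its constants as the metric degenerates, which is the main difficulty here.

We use the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mo,Pa88,Pa94}, in the form that is uniform in parameters \cite{NV,HY}, and the preparation theorem \cite{LR,Pa94}. Two older ideas lie behind our construction. Subanalytic sets are locally conical in a Lipschitz sense \cite{Va}, and algebraic sets are asymptotically conical in logarithmic coordinates \cite{Be}. The observation that gradient descent has small regret against gradient vector fields appears in \cite{Ah}.

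\subsection{Organization}
Section 2 reviews AEGDM, and Section 3 describes the algorithms and losses considered. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A--E.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean and operator norms, and $\partial f$ for the Clarke subdifferential. The element-wise product is $x\odot y$. Quotients, powers and logarithms of vectors are also element-wise. For $h\in(0,\infty)^n$ let
$$
\uh=\min_i h_i,\qquad \kappa(h)=\max_i h_i/\uh,\qquad \|x\|_h^2=\sum_i x_i^2/h_i .
$$
For a scalar or vector $u$, and for $s\ge0$, set
$$
\cE(u)=u\log(1/|u|),\qquad \phi(s)=s\log(e+1/s),
$$
both equal to zero at zero. The function $\phi$ is increasing and $\phi(s)\ge s$.

\section{Review of AEGDM}
Let $f_1,\dots,f_N$ be losses with $f_k+c>0$, and let $k_t\in[N]$ be the index used at step $t$. With projection $\Pi_\Theta$ onto a feasible set $\Theta$, AEGDM reads
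\begin{subequations}\label{aegdm}
\begin{align}
&v_t\in\partial F_{k_t}(\theta_t),\qquad F_k=\sqrt{f_k+c},\\
&m_{t+1}=\mu m_t+v_t,\qquad m_0=0,\\
&r_{t+1,i}=\frac{r_{t,i}}{1+2\eta v_{t,i}^2},\qquad r_{0,i}=F_{k_0}(\theta_0),\\
&\theta_{t+1}=\Pi_\Theta(\theta_t-2\eta r_{t+1}\odot m_{t+1}).
\end{align}
\end{subequations}
Its energy stability comes from the identity
\begin{equation}\label{energy}
\sum_{t<T}2\eta r_{t+1,i}v_{t,i}^2=r_{0,i}-r_{T,i},
\end{equation}
which implies $\sum_t|\theta_{t+1}-\theta_t|^2<\infty$ for all $\eta>0$ and $\mu\in[0,1)$. The regret is
$$
R(T)=\sum_{t<T}f_{k_t}(\theta_t)-\min_{\theta\in\Theta}\sum_{t<T}f_{k_t}(\theta).
$$
For convex losses on a bounded domain, it is shown in \cite{LT22} that
\begin{equation}\label{old}
R(T)\le C_1\Big(T\sum_{i}\frac1{\eta r_{T,i}}\Big)^{1/2}+C_2 .
\end{equation}

\section{The class of algorithms and losses}
A box is a product of nondegenerate compact intervals. On a box $\Theta\subset\R^n$ we study
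\begin{equation}\label{scheme}
\begin{gathered}
m_{t+1}=\mu m_t+g_t,\qquad \theta_{t+1}=\Pi_\Theta(\theta_t-h_{t+1}\odot m_{t+1}),\\
0<h_{t+1,i}\le h_{t,i},\qquad m_0=0,\qquad \theta_0\in\Theta,\qquad 0\le\mu<1 .
\end{gathered}
\end{equation}
The rule that produces $h_{t+1}$ is arbitrary and may use $g_t$. AEGDM is the case $g_t=v_t$, $h_t=2\eta r_t$. Two further rules use $A_{t,i}=e+\sum_{s<t}g_{s,i}^2$:
\begin{align}
h_{t,i}&=\eta/\sqrt{A_{t,i}},\label{adagrad}\\
h_{t,i}&=\eta\,\tilde r_{t,i}/\sqrt{A_{t,i}},\qquad \tilde r_{t,i}=1/\log A_{t,i}.\label{stable}
\end{align}
The first is AdaGrad. The second is a logarithmic version of the step sizes in \cite{LO}, and $\tilde r_t$ serves as its energy.

\begin{assumption}\label{asp}
The losses $f_1,\dots,f_N$ are locally Lipschitz and subanalytic on a neighborhood of $\Theta$.
\end{assumption}

This class contains the analytic functions and the locally Lipschitz semialgebraic functions, and it is closed under composition. It includes finite networks with ReLU, sigmoid, softplus or GELU activations, under the square, hinge or cross-entropy loss. We denote the excess losses by
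$$
\ell_k=f_k-\min_\Theta f_k .
$$
For a threshold $\epsilon_0>0$ we put
$$
\cN_T=\#\{t<T:\ell_{k_t}(\theta_t)>\epsilon_0\},\qquad
\Lambda_T=\log\frac{(2+T)\max_i h_{0,i}}{\min_i h_{T,i}} .
$$

\section{Theoretical results}

\subsection{Online setting}
The indices $k_t$ may be chosen by an adversary.

\begin{theorem}[Regret without convexity]\label{thm:online}
Let Assumption \ref{asp} hold.

(i) There is $\epsilon_0>0$, depending only on $\Theta$ and the losses, and there is $C$, depending also on $\mu$, such that every run of \eqref{scheme} with $g_t\in\partial f_{k_t}(\theta_t)$ satisfies, for all $T$,
\begin{equation}\label{main}
R(T)\le\sum_{t<T}\phi\big(\ell_{k_t}(\theta_t)\big)\le C\Lambda_T(1+B_T)+C\cN_T .
\end{equation}

(ii) Let $\theta^*$ be a local minimizer of every $f_k$. There are $\delta>0$ and $C$ such that \eqref{main} holds without the term $\cN_T$ on every box that contains $\theta^*$ and has diameter at most $\delta$.
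\end{theorem}

The proof is given in Appendix \ref{pf:regret}. The corollaries in this section are proved in Appendix \ref{pf:cor}.

\begin{corollary}\label{cor:online}
Let Assumption \ref{asp} hold, and let $\eta>0$, $\mu\in[0,1)$ and $T\ge2$. In (ii) and (iii) let $g_t\in\partial f_{k_t}(\theta_t)$.

(i) AEGDM satisfies, with $\epsilon_0$ and $C$ independent of $\eta$,
$$
R(T)\le C\log\Big(\frac{Tr_{0,1}}{\min_i r_{T,i}}\Big)\Big(1+\sum_i\frac1{\eta r_{T,i}}\Big)+C\cN_T .
$$

(ii) The rule \eqref{adagrad} satisfies $R(T)\le C\log T\sum_i\sqrt{A_{T,i}}+C\cN_T$.

(iii) The rule \eqref{stable} satisfies $R(T)\le C\log^2T\sum_i\sqrt{A_{T,i}}+C\cN_T$. It is unconditionally energy stable, with $\sum_{t\ge0}|\theta_{t+1}-\theta_t|^2\le n\eta^2/(1-\mu)^2$.

On sufficiently small boxes containing a common local minimizer, the term $\cN_T$ is absent.
\end{corollary}

\begin{remark}
(i) The bound \eqref{old} is informative only if $\sum_i1/(\eta r_{T,i})=o(T)$. Corollary \ref{cor:online}(i) replaces the geometric mean of this sum and $T$ by the sum itself, times a logarithm. For the decay $r_{T,i}\sim T^{-\alpha}$ reported in \cite{LT22}, the order of the bound at small loss improves from $T^{(1+\alpha)/2}$ to $T^\alpha\log T$.

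(ii) The AdaGrad bound is sharp up to the logarithm. Take $f(\theta)=|\theta|$ on $[-1,1]$, $\mu=0$ and $g_t\in\{\pm1\}$. Then $|\theta_t|+|\theta_{t+1}|\ge\min\{1,h_{t+1}\}$, so the regret is at least of order $\sqrt T$.

(iii) Each loss is measured against its own minimum. Theorem \ref{thm:online} is therefore useful when the losses can be minimized together, as in interpolation. The next result covers noise that does not vanish at the minimizer.
\end{remark}

\subsection{Stochastic setting}
Here there is one objective $f$, for instance a finite sum, with excess $\ell=f-\min_\Theta f$.

\begin{assumption}\label{asp2}
There is a filtration $(\cF_t)$ such that $\theta_t$ and $h_t$ are $\cF_t$-measurable, $g_t$ is $\cF_{t+1}$-measurable, $|g_t|\le G$, and $\E[g_t\mid\cF_t]\in\partial f(\theta_t)$.
\end{assumption}

\begin{theorem}[Convergence rate]\label{thm:stoch}
Under Assumptions \ref{asp} and \ref{asp2}, every bounded stopping time $T$ satisfies
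$$
\E\sum_{t<T}\phi(\ell(\theta_t))\le C\,\E\big[\Lambda_T(1+B_T)+\cN_T\big].
$$
Here $\epsilon_0$ depends only on $f$ and $\Theta$, and $C$ depends also on $\mu$ and $G$. On sufficiently small boxes containing a given local minimizer of $f$, the term $\cN_T$ is absent.
\end{theorem}

The proof is given in Appendix \ref{pf:regret}.

\begin{corollary}\label{cor:stoch}
Let Assumptions \ref{asp} and \ref{asp2} hold, use \eqref{adagrad} with any $\eta>0$, and let $T\ge2$ be an integer.

(i) On a sufficiently small box containing a local minimizer,
$$
\frac1T\sum_{t<T}\E\,\ell(\theta_t)\le \frac{C\log T}{T}\,\E\sum_i\sqrt{A_{T,i}}\le\frac{C\log T}{\sqrt T}.
$$
If $t$ is drawn uniformly from $\{0,\dots,T-1\}$, independently of the run, then $\mathbb P(\ell(\theta_t)>\beta/\sqrt T)\le C/\beta$ for $1\le\beta\le T^{1/4}$.

(ii) Suppose that $\nabla f$ is locally Lipschitz on $\R^n$, and that every critical point of $f$ in $\Theta$ minimizes $f$ on $\Theta$. Run the method with $\mu=0$ and without projection, from any $\theta_0\in\Theta$. If $T_\Theta$ is its first exit time from $\Theta$, then
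$$
\E\sum_{t<\min\{T,T_\Theta\}}\ell(\theta_t)\le C\sqrt T\log T .
$$
\end{corollary}

\begin{remark}
The usual gradient bound, combined with a \L ojasiewicz inequality $|\nabla f|\gtrsim\ell^{\vartheta}$, gives the rate $T^{-1/(4\vartheta)}$ up to logarithms. This approaches $T^{-1/4}$ at very degenerate minimizers. The exponent in Corollary \ref{cor:stoch} is always $1/2$.
\end{remark}

\subsection{A potential for every diagonal metric}
The convex proof uses two facts about the field $\theta-\theta^*$. Its inner product with a subgradient dominates the excess loss, and it is a gradient for every metric $\|\cdot\|_h$. The following theorem supplies a replacement.

\begin{theorem}[Uniform potential]\label{thm:pot}
Let Assumption \ref{asp} hold and let $0\in\Theta$. There are a constant $C_0$ and functions $V_h\in C^1(\Theta)$, $h\in(0,\infty)^n$, such that the fields $X_h=h\odot\nabla V_h$ have the following properties on $\Theta$.

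(a) For all $k$ and all $g\in\partial f_k(\theta)$,
$$
\Big|\langle g,X_h(\theta)\rangle-\ell_k(\theta)\log\frac1{\ell_k(\theta)}\Big|\le C_0\,\ell_k(\theta).
$$

(b) $|X_{h,i}(\theta)-\cE(\theta_i)|\le C_0|\theta_i|$. Moreover, $X_{h,i}(\theta)=0$ if $\theta_i$ is an endpoint of the $i$-th side of $\Theta$.

(c) For $0<\tau\le1/2$,
$$
\|X_h(\theta)-X_h(\theta')\|_h\le C_0\log\frac{\kappa(h)}\tau\,\big(\|\theta-\theta'\|_h+\tau\uh^{-1/2}\big).
$$

(d) $|V_h|\le C_0/\uh$. If $\alpha=\max_i|\log(h_i/h_i')|\le1$, then
$$
|V_h-V_{h'}|\le C_0\alpha/\uh,\qquad \|X_h-X_{h'}\|_h\le C_0\alpha\uh^{-1/2}.
$$
\end{theorem}

The proof is given in Appendix \ref{pf:pot}.

\begin{remark}
The model is the field with components $\cE(\theta_i)$. It satisfies (a) exactly for every monomial, and it is a gradient for every diagonal metric. In general we rescale the coordinates to make the metric Euclidean, and then let the points and the scaling factors move together, so that every relevant quantity $u$ has velocity $\cE(u)+O(|u|)$. Up to controlled errors these velocities come from a potential. The motion of the scaling factors adds a diagonal linear field, which is itself a gradient and can be subtracted. This last step is where the element-wise structure enters.
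\end{remark}

\subsection{Non-diagonal preconditioners}
For convex losses, \eqref{BT} extends to a positive definite preconditioner $H$ in the form $\operatorname{tr}H^{-1}+\sum_t\langle g_t,Hg_t\rangle$. Theorem \ref{thm:online} has no such extension.

\begin{theorem}[Failure for correlated coordinates]\label{thm:full}
Let $0<|\gamma|<1$. There are finitely many nonnegative $C^2$ semialgebraic losses on $\R^2$, all vanishing at $0$, with the following property. For every $\epsilon>0$ there are $\beta,\tau_0>0$ and a positive definite $H$ with $H_{12}=\gamma\sqrt{H_{11}H_{22}}$ such that, for each $\tau\in(0,\tau_0]$, some run of
$$
\theta_{t+1}=\theta_t-\tau H\nabla f_{k_t}(\theta_t)
$$
satisfies $|\theta_t|\le\epsilon$ and $\beta\le f_{k_t}(\theta_t)\le\epsilon$ for all $t$.
\end{theorem}

The proof is given in Appendix \ref{pf:full}. With $\tau=T^{-1/2}$ the convex bound is $O(\sqrt T)$, whereas the regret is at least $\beta T$. Thus no loss threshold serves all preconditioners with correlation $\gamma$.

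\section{Discussion}
At small loss, element-wise adaptive methods obey nearly the same regret bound on subanalytic problems as on convex ones, and they do so uniformly in the step sizes. This applies to the element-wise energies of AEGDM even when they decay at very different rates.

The results have three limitations. The constants and the threshold depend on the losses through a stratification and are not explicit, so the threshold may be very small in high dimension. Apart from Corollary \ref{cor:stoch}(ii), we do not bound the time spent above the threshold. Finally, the bound for AEGDM still depends on the energy, as \eqref{old} does. The rule \eqref{stable} removes this dependence and keeps energy stability.

\appendix

\section{Auxiliary lemmas and notation}
In the appendices, ``subanalytic'' means globally subanalytic; see \cite{DM} for cell decomposition and other standard facts. The losses are of this kind on a compact box slightly larger than $\Theta$. We abbreviate $\sigma\odot x$ to $\sigma x$. Given a partition into manifolds, a vector field is \emph{tangent} if at each point it is tangent to the manifold through that point.

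We use three published results.

\smallskip
\noindent{\bf Projection formula} \cite{BDLS}. The box $\Theta$ has a finite partition into subanalytic $C^1$ manifolds $S$, compatible with its faces, such that each $f_k|_S$ is $C^1$ and
\begin{equation}\label{proj}
\langle g,\xi\rangle=d(f_k|_S)(\xi)\quad\text{for }\theta\in S,\ \xi\in T_\theta S,\ g\in\partial f_k(\theta).
\end{equation}

\smallskip
\noindent{\bf Uniform Lipschitz stratification} (\cite[Theorem 2.6]{NV}; see also \cite{HY}, and \cite{Pa88,Pa94} for the formulation by vector fields). Let $(Z_\sigma)$ be a subanalytic family of compact sets containing $0$, all within a fixed cube in $\R^p$. Let finitely many subanalytic families of subsets be given. Then there are subanalytic families of closed sets $\{0\}\subset Z^0_\sigma\subset\dots\subset Z^p_\sigma=Z_\sigma$, and a constant $C$ independent of $\sigma$, with the following properties.
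\begin{itemize}
\item Each $Z^k_\sigma\setminus Z^{k-1}_\sigma$ is empty or a $C^1$ manifold of dimension $k$. Each of its components is contained in or disjoint from each given subset.
\item If $A$ is subanalytic and $Z_\sigma^{k-1}\subset A\subset Z_\sigma^k$, every tangent $L$-Lipschitz field on $A$ extends to a tangent $CL$-Lipschitz field on $Z_\sigma$.
\end{itemize}

\smallskip
\noindent{\bf Preparation theorem} \cite{LR,Pa94}. Let $\cH$ be a finite family of subanalytic functions of $(u,y)\in\R^k\times\R$. There is a finite partition of $\R^{k+1}$ into subanalytic sets, each of which is either the graph of a function of $u$ or a band
$$
\{u\in U,\ y=\vartheta(u)\pm\omega,\ \omega_-(u)<\omega<\omega_+(u)\},\qquad 0\le\omega_-<\omega_+,
$$
with a fixed sign and possibly $\omega_+\equiv\infty$. On each band, every $F\in\cH$ has the form
\begin{equation}\label{prep}
F=a_0(u)\omega^{q_0}\,\Psi\big(a_1(u)\omega^{q_1},\dots,a_l(u)\omega^{q_l}\big).
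\end{equation}
Here $\vartheta,\omega_\pm,a_i$ are subanalytic, the $q_i$ are rational, and the arguments of $\Psi$ are bounded on the band. The function $\Psi$ is analytic and nonzero near the closure of their range.

\smallskip
For the rest of this appendix fix a cube $K=[-R,R]^p$ and a finite collection $\cM$ of subanalytic $C^1$ submanifolds contained in $K$. All constants, including those in $O(\cdot)$, are independent of $\sigma\in(0,1]^p$.

\begin{lemma}\label{lem:strata}
There are an integer $J$ and subanalytic families of closed sets
$$
\{0\}=Y_0\subset Y_1\subset\dots\subset Y_J=\sigma K,\qquad \sigma\in(0,1]^p,
$$
as follows. Put $S_0=Y_0$ and $S_j=Y_j\setminus Y_{j-1}$. The set $S_J$ is open in $\R^p$. Every other $S_j$ is empty, a point, or the graph of a $C^2$ map with derivative $O(1)$ over an open subset of a proper coordinate subspace.

Let $d_j=\operatorname{dist}(\cdot,Y_j)$. For $x\in S_j$ let $T_x$ be the tangent space, $Q_x$ the orthogonal projection onto $T_x^\perp$, and $d_*(x)=d_{j-1}(x)$ if $j\ge1$. For some $c_0\in(0,1/4)$ the following hold.
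\begin{itemize}
\item[(S1)] If $x\in\sigma M$ with $M\in\cM$, then $T_x\subset T_x(\sigma M)$. If $x_i=0$, then $T_x\subset\{z_i=0\}$.
\item[(S2)] If $x\in S_j$ and $j\ge1$, every tangent $L$-Lipschitz field on $Y_{j-1}\cup\{x\}$ extends to a tangent $CL$-Lipschitz field on $\sigma K$.
\item[(S3)] $|Q_y(I-Q_x)|\le C|y-x|/d_*(x)$ for $x,y\in\sigma K$ with $x\neq0$.
\item[(S4)] If $x,y\in S_j$, $j\ge1$, and $|y-x|\le c_0d_*(x)$, then
$$
|Q_y-Q_x|\le C|y-x|/d_*(x),\qquad |Q_y(y-x)|\le C|y-x|^2/d_*(x).
$$
\item[(S5)] For $1\le j<J$, each $z$ in the tube $\{d_j<c_0d_{j-1}\}$ has a unique nearest point $\pi_jz$ in $Y_j$, and it lies in $S_j$. On the tube, $d_j^2/2$ is $C^2$, with gradient $z-\pi_jz$ and Hessian $Q_{\pi_jz}+O(d_j/d_{j-1})$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a uniform Lipschitz stratification $(Z^k)$ of $\sigma K$, compatible with the sets $\sigma M$ and the coordinate hyperplanes. We refine it for $k=p-1,\dots,1$ in turn. A similar refinement without parameters appears in \cite[Theorem 2.5]{LS}.

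At each point of $Z^k\setminus Z^{k-1}$ the tangent space has bounded slope over some coordinate $k$-plane. Partition the manifold according to the first such plane. Apply $C^2$ cell decomposition to each part, ordering first $\sigma$ and then the coordinates of that plane. The $k$-dimensional fibers of the cells are disjoint graphs of the required form, and they are open in $Z^k$. Their complement $Z'$ in $Z^k$ is closed, contains $Z^{k-1}$, and has dimension less than $k$.

Replace $Z^0,\dots,Z^{k-1}$ by a uniform Lipschitz stratification of $Z'$ compatible with the old strata. The extension property persists. Indeed, a field given on a lower skeleton is first extended to $Z'$. It is then tangent to the old strata, and the old extension property applies because $Z^{k-1}\subset Z'\subset Z^k$.

List the points of the final $Z^0$, starting with the origin, then the graphs by increasing dimension, and finally the open part. This defines the $S_j$ and gives (S1) and (S2).

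For a unit vector $\xi\in T_x$, the field equal to $0$ on $Y_{j-1}$ and to $d_*(x)\xi$ at $x$ is $1$-Lipschitz. Its extension $E$ satisfies $d_*(x)Q_y\xi=Q_y(E(x)-E(y))$, which gives (S3).

The graph $S_j$ has bounded slope and its frontier lies in $Y_{j-1}$. Hence its base contains a ball of radius comparable to $d_*(x)$ about the projection of $x$. By (S3), the second derivative of the graph map is $O(1/d_*(x))$ on such a ball. Now (S4) follows from Taylor's formula, and (S5) follows from the implicit function theorem applied to the nearest point equation.
\end{proof}

Let $\cH$ be a finite family of functions. A germ of a path $\gamma(s)$, $s\ge0$, is \emph{$C$-adapted to $\cH$} if for each $F\in\cH$ the function $u=F\circ\gamma$ either vanishes identically, or is differentiable at $0$ with
$$
u(0)\ne0,\qquad |u'(0)-\cE(u(0))|\le C|u(0)| .
$$
If $\cH$ contains the indicator of a set, an adapted germ that starts in the set stays in it.

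\begin{lemma}\label{lem:lift}
For each finite family $\cH$ of subanalytic functions on $\R^k\times\R^{k'}$ there is a finite family $\cH'$ of subanalytic functions on $\R^k$ with the following property. For each $C'$ there is $C$ such that, if $\gamma$ is $C'$-adapted to $\cH'$ and $y\in\R^{k'}$, then some germ $(\gamma(s),y(s))$ with $y(0)=y$ is $C$-adapted to $\cH$.

In particular, for some $C$, a $C$-adapted germ starts at every point.
\end{lemma}

\begin{proof}
By induction we may take $k'=1$. Apply the preparation theorem. Let $\cH'$ contain the indicators of the bases, the restrictions of the members of $\cH$ to the graphs, and the functions $a_i$ and the finite $\omega_\pm$ of the bands. All are regarded as functions of $u$ and extended by zero.

If $(\gamma(0),y)$ lies on a graph, lift $\gamma$ along that graph. If it lies in a band, set $\omega(s)=\omega(0)^{1-s}$. The lifted germ stays in the band, since $\omega_\pm\circ\gamma$ are continuous at $0$. Each monomial $P=a_i\omega^{q_i}$ either vanishes identically along the germ or satisfies $(\log|P|)'=\log(1/|P|)+O(1)$ at $s=0$. The bounded monomials therefore have bounded derivatives. Hence both $(\log|\Psi|)'$ and $\log|\Psi|$ are $O(1)$, and \eqref{prep} gives the claim.

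The last statement is the case $k=0$, where $\cH'$ consists of finitely many constants.
\end{proof}

\begin{lemma}\label{lem:vel}
For each $\sigma$ there are a vector $\lambda=\log(1/\sigma)+O(1)$ and a map $b:\sigma K\to\R^p$ with $|b|\le C$ as follows. Call $w$ \emph{admissible at $x$} if $w-b(x)\in T_x$.
\begin{itemize}
\item[(V1)] If $x\in\sigma M$ with $M\in\cM$, and $w$ is admissible at $x$, then $w-\lambda x$ is tangent to $\sigma M$.
\item[(V2)] Any points $x_0,\dots,x_{J+1}\in\sigma K$ have admissible vectors $w_l$ such that
\begin{align*}
w_{l,i}&=\cE(x_{l,i})+O(|x_{l,i}|),\\
w_l-w_{l'}&=\cE(x_l-x_{l'})+O(|x_l-x_{l'}|).
\end{align*}
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cH$ consist of the following functions of $(\sigma,x_0,\dots,x_{J+1})$, extended by zero where undefined:
\begin{itemize}
\item the coordinates of $x_l$ and of $x_l-x_{l'}$;
\item the indicators of $\{x_l\in S_j\}$ and of $\{x_l\in\sigma M\}$;
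\item the functions $d_*(x_l)$ and the entries of $Q_{x_l}$.
\end{itemize}
Lemma \ref{lem:lift} gives a family $\cH'$ of functions of $\sigma$. Add to it the coordinates $\sigma_i$ and the indicator of $(0,1]^p$. Fix \emph{one} germ $\sigma(s)$ that starts at $\sigma$ and is adapted to this family. Put $\lambda=\sigma'(0)/\sigma$.

Every configuration lifts to germs $x_l(s)$ over this same $\sigma(s)$. Put $w_l=x_l'(0)$. The first estimate in (V2) is immediate. The second follows by applying the definition to the coordinates of $u=x_l-x_{l'}$ and using $|u_i|\log(|u|/|u_i|)\le|u|$.

Suppose that $x\in S_j$ occurs in two configurations, with germs $x(s)$ and $\tilde x(s)$. If $j=0$, both germs vanish. Otherwise both stay in the stratum $S_j$ belonging to $\sigma(s)$, and $d_*$ and $Q$ are continuous along them at $s=0$. By (S4),
$$
Q_{\tilde x(s)}(\tilde x(s)-x(s))=O(s^2),
$$
so $\tilde x'(0)-x'(0)\in T_x$. Thus $b(x)=Q_xx'(0)$ is well defined and bounded, and all the $w_l$ are admissible.

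Finally, if $x\in\sigma M$, then $x(s)/\sigma(s)\in M$. Differentiation shows that $x'(0)-\lambda x$ is tangent to $\sigma M$. Together with (S1), this gives (V1).
\end{proof}

For $x\in S_j$ with $j\ge1$, let $x^\flat$ be a nearest point of $Y_{j-1}$, so that $|x-x^\flat|=d_*(x)$. The \emph{chain} of $x$ is $x_0=x$, $x_{l+1}=x_l^\flat$. It ends at $x_q=0$ for some $q\le J$.

\begin{lemma}\label{lem:chain}
Let $e_l\in T_{x_l}$ satisfy $|e_l-e_{l+1}|\le L|x_l-x_{l+1}|$ along a chain. Then there is a tangent $CL$-Lipschitz field $E$ on $\sigma K$ with $E(x_0)=e_0$.
\end{lemma}

\begin{proof}
We argue backwards along the chain, starting with the zero field, since $e_q=0$. Suppose that $E$ is tangent and $L'$-Lipschitz with $E(x_{l+1})=e_{l+1}$, and let $x_l\in S_j$. For $z\in Y_{j-1}$,
$$
|e_l-E(z)|\le L|x_l-x_{l+1}|+L'|x_{l+1}-z|\le(L+2L')|x_l-z| .
$$
Apply (S2) to the field equal to $E$ on $Y_{j-1}$ and to $e_l$ at $x_l$.
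\end{proof}

\section{Proof of Theorem \ref{thm:pot}}\label{pf:pot}
We first prove a statement about sets, with $K$ and $\cM$ as in Appendix A.

\begin{proposition}\label{prop:set}
There are functions $U_\sigma\in C^1(\R^p)$, $\sigma\in(0,1]^p$, with $U_\sigma(0)=0$ and the following properties for $z,z'\in\sigma K$ and $x\in K$.
\begin{itemize}
\item[(G1)] $\nabla U_\sigma$ is tangent to $\sigma M$ for every $M\in\cM$.
\item[(G2)] $\partial_iU_\sigma(\sigma x)/\sigma_i=\cE(x_i)+O(|x_i|)$.
\item[(G3)] $|\nabla U_\sigma(z)-\nabla U_\sigma(z')-(\log\sigma)(z-z')|\le C\phi(|z-z'|)$.
\item[(G4)] $|\nabla U_\sigma(\sigma x)-\nabla U_{\sigma'}(\sigma'x)|\le C|\log\sigma-\log\sigma'|$.
\end{itemize}
\end{proposition}

\begin{proof}
In Steps 1--3 we fix $\sigma$ and discard the empty strata. We construct a function whose gradient is admissible everywhere, one stratum at a time.

\smallskip
\noindent\emph{Step 1. Building blocks.}
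By \cite[Chapter VI]{St} there are smooth functions $\rho_j$ on $\R^p\setminus Y_j$ that are comparable to $d_j$ and satisfy $|D^k\rho_j|\le Cd_j^{1-k}$ for $k\le2$. For $1\le j<J$ choose a cutoff $\chi_j$, a function of $\rho_j/\rho_{j-1}$, such that
$$
\chi_j=1\text{ on }\{d_j\le c_1d_{j-1}\},\quad \chi_j=0\text{ on }\{d_j\ge c_2d_{j-1}\},\quad |D^k\chi_j|\le Cd_{j-1}^{-k}
$$
off $Y_{j-1}$. Here $c_1<c_2$ are constants much smaller than $c_0$. Put
$$
\beta_j=\chi_j\log(\rho_{j-1}/\rho_j),\qquad \psi_j=\tfrac12\beta_jd_j^2,\qquad \psi_j=0\text{ on }Y_j .
$$
Off $Y_j$ we have $\beta_j=\log(d_{j-1}/d_j)+O(1)$ and $|D^k\beta_j|\le Cd_j^{-k}$ for $k=1,2$. By (S5),
\begin{equation}\label{psi}
|\nabla\psi_j|\le Cd_j\Big(1+\log\frac{d_{j-1}}{d_j}\Big),\qquad
\nabla^2\psi_j(z)=\log\frac{d_{j-1}}{d_j}\,Q_{\pi_jz}+O(1)
\end{equation}
at points of the tube outside $Y_j$. Off the tube $\psi_j$ vanishes. Hence $\psi_j$ is $C^1$ and its gradient vanishes on $Y_j$.

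Next let $\nu$ be a normal field on $S_j$ such that
\begin{equation}\label{nu}
|\nu(x)|\le Cd_*(x),\qquad |\nu(y)-\nu(x)|\le C|y-x|\quad\text{if }|y-x|\le c_0d_*(x).
\end{equation}
Take a Whitney partition of unity $(\varphi_\alpha)$ on $\R^p\setminus Y_j$ \cite{St}. It has bounded overlap and $|D^k\varphi_\alpha|\le Cd_j^{-k}$, and there are points $y_\alpha\in Y_j$ with $|z-y_\alpha|\le Cd_j(z)$ on the support of $\varphi_\alpha$. Define $N_j\nu=0$ on $Y_j$, and elsewhere
\begin{equation}\label{whitney}
N_j\nu(z)=\chi_j(z)\sum_\alpha\varphi_\alpha(z)P_{y_\alpha}(z),\qquad P_y(z)=\langle\nu(y),z-y\rangle .
\end{equation}
Since $c_2$ is small, the points $y_\alpha$ that occur at $z$ lie in $S_j$, within $c_0d_*(y)$ of $y=\pi_jz$. By \eqref{nu} and (S4), the affine function $P_{y_\alpha}-P_y$ has gradient $O(d_j)$ and value $O(d_j^2)$ at $z$. Write the sum in \eqref{whitney} as $P_y+\sum_\alpha\varphi_\alpha(P_{y_\alpha}-P_y)$, and differentiate with $y$ fixed. This gives
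$$
|N_j\nu|\le Cd_{j-1}d_j,\qquad \nabla N_j\nu=\chi_j\,\nu\circ\pi_j+O(d_j),\qquad |\nabla^2N_j\nu|\le C
$$
off $Y_j$. The gradient extends continuously, by $\nu$ on $S_j$ and by $0$ on $Y_{j-1}$. Segments that meet $Y_j$ in a finite set are dense among all segments. Integrating along them shows that $N_j\nu$ is $C^1$ with $C$-Lipschitz gradient.

\smallskip
\noindent\emph{Step 2. The induction.}
Set $W_0=\frac12|z|^2\log(1/\rho_0)$. For $1\le j<J$ set
$$
\nu_j(x)=Q_x\big(\nabla W_{j-1}(x)-b(x)\big)\quad(x\in S_j),\qquad W_j=W_{j-1}-N_j\nu_j+\psi_j .
$$
We claim that $\nu_j$ satisfies \eqref{nu}, that $\nabla W_j$ is admissible on $Y_j$, and that
\begin{equation}\label{hess}
\Big|\Big(\nabla^2W_j(z)-\log\frac1{d_j(z)}\,I\Big)Q_y\Big|\le C
\quad\text{if }z\notin Y_j,\ y\in\sigma K,\ |y-z|\le d_j(z).
\end{equation}
The last two claims are clear for $j=0$. Assume all three for the indices below $j$.

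Let $x\in S_j$. On the open segment from $x^\flat$ to $x$ we have $d_{j-1}(z)=|z-x^\flat|$, and $x-x^\flat$ is normal at $x^\flat$. Integrate \eqref{hess} for $W_{j-1}$ along this segment, with $y=x^\flat$. We obtain
\begin{equation}\label{link}
\nabla W_{j-1}(x)-\nabla W_{j-1}(x^\flat)=\cE(x-x^\flat)+O(|x-x^\flat|).
\end{equation}
The same estimate holds for $x\in S_i$ with $1\le i<j$. Indeed, it holds for $W_{i-1}$, and passing to $W_{j-1}$ leaves the gradient at $x^\flat$ unchanged and changes the gradient at $x$ by $-\nu_i(x)=O(|x-x^\flat|)$.

Now let $x,y\in S_j$ with $0<|y-x|\le c_0d_*(x)$, or with $y=x$. Apply (V2) to the chain $(x_l)$ of $x$ together with $y$. This gives admissible vectors $w_l$ and $w_y$. Put $e_l=\nabla W_{j-1}(x_l)-w_l$. These vectors are tangent for $l\ge1$. By \eqref{link} and (V2), the logarithmic terms cancel and
$$
|e_l-e_{l+1}|\le C|x_l-x_{l+1}|\qquad(l\ge0).
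$$
Lemma \ref{lem:chain} gives a tangent $C$-Lipschitz field $E$ with $E(x_1)=e_1$. Hence
\begin{equation}\label{decomp}
\nabla W_{j-1}(x)-w_0=E(x)+\zeta,\qquad|\zeta|\le Cd_*(x).
\end{equation}
Thus $\nu_j(x)=Q_x\zeta$, which proves the first bound in \eqref{nu}.

For the second bound, integrate the transpose of \eqref{hess} along $[x,y]$, where $d_{j-1}$ is comparable to $d_*(x)$. Using (V2) and then (S4), we find
\begin{align*}
&Q_y\big[\nabla W_{j-1}(y)-\nabla W_{j-1}(x)-(w_y-w_0)\big]\\
&\qquad=-\log\frac{d_*(x)}{|y-x|}\,Q_y(y-x)+O(|y-x|)=O(|y-x|).
\end{align*}
Since $Q_yE(y)=0$, combining this with \eqref{decomp} gives
$$
\nu_j(y)-\nu_j(x)=Q_y(E(x)-E(y))+(Q_y-Q_x)\zeta+O(|y-x|)=O(|y-x|).
$$
So \eqref{nu} holds and Step 1 applies. By construction $\nabla W_j$ is admissible on $Y_j$.

It remains to prove \eqref{hess} for $W_j$. We know it for $W_{j-1}$, and $\nabla^2N_j\nu_j$ is bounded. It suffices to bound
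$$
\Big(\nabla^2\psi_j(z)-\log\frac{d_{j-1}}{d_j}\,I\Big)Q_y .
$$
Off the tube this is $O(1)$. On the tube, \eqref{psi} shows that it equals
$$
-\log\frac{d_{j-1}}{d_j}\,(I-Q_{\pi_jz})Q_y+O(1).
$$
Since $|y-\pi_jz|\le2d_j$, (S3) gives $|(I-Q_{\pi_jz})Q_y|\le Cd_j/d_{j-1}$. The product is therefore bounded, and the induction is complete.

\smallskip
\noindent\emph{Step 3. Properties (G1)--(G3).}
Let $W=W_{J-1}$ and
$$
U(z)=W(z)-\frac12\sum_i\lambda_iz_i^2 .
$$
Since $S_J$ is open, $\nabla W$ is admissible on all of $\sigma K$. Thus (V1) gives (G1).

The proof of \eqref{link} also applies with $j=J$. For any $z\in\sigma K$, the vectors $\nabla W(x_l)-w_l$ along its chain are now all tangent. Lemma \ref{lem:chain} gives $\nabla W(z)=w_0+E(z)$ with $E$ tangent and $C$-Lipschitz. By (S1), $E_i$ vanishes on $\{z_i=0\}$, so $|E_i(z)|\le C|z_i|$. Therefore
$$
\partial_iU(z)=z_i\log\frac1{|z_i|}-z_i\log\frac1{\sigma_i}+O(|z_i|),
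$$
which is (G2).

For (G3) it suffices to show that $\nabla W$ has modulus of continuity $C\phi$ on $\sigma K$. The terms $\nabla N_j\nu_j$ are Lipschitz. For $\psi_j$, if $|z-z'|\le d_j(z)/2$, we integrate the Hessian in \eqref{psi}. Otherwise $d_j\le3|z-z'|$ at both points, and we use $|\nabla\psi_j|\le C\phi(d_j)$. The term $W_0$ is treated in the same way.

\smallskip
\noindent\emph{Step 4. Dependence on $\sigma$.}
Fix $\sigma^0\in\{1,\frac12,\frac14,\dots\}^p$ and write $\sigma=a\sigma^0$ with $a\in[\frac12,2]^p$. Transport the data $Y_j,b,\rho_j,\chi_j,\varphi_\alpha,y_\alpha$ of $\sigma^0$ by the linear map $z\mapsto az$, and keep $\lambda$. The graph property, (S1), (S2) and (V2) persist with new constants, and hence so do (S3)--(S5). Property (V1) persists because the diagonal maps $a$ and $\lambda$ commute. We take $c_2$ small enough for all these $a$. Steps 1--3 then give functions $W_j^a$ and $U^{\sigma^0,a}$, and the latter satisfy (G1)--(G3).

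We claim that $a\mapsto\nabla W^a_j(az)$ is $C$-Lipschitz, uniformly in $z\in\sigma^0K$. For $j=0$ this follows from the formula for $W_0$. For the inductive step we check the two new terms.

First, on the support of $\chi_j$,
$$
\nabla\psi_j^a(az)=\beta_j(z)u^a+\tfrac12|u^a|^2a^{-1}\nabla\beta_j(z),\qquad u^a=a(z-y^a),
$$
where $y^a\in S_j$ minimizes $|a(z-y)|$. In a graph parametrization $y=\Gamma(v)$ it solves $D\Gamma(v)^\top a^2(z-\Gamma(v))=0$. The $v$-derivative of the left side is uniformly invertible, and its $a$-derivative is $O(d_j)$. So $u^a$ and $\partial_au^a$ are $O(d_j)$. Since $|\beta_j|d_j$ and $|\nabla\beta_j|d_j^2$ are bounded, this term is Lipschitz in $a$.

Second, $\nu^a_j(ay)$ is the projection of the bounded vector $\nabla W^a_{j-1}(ay)-ab(y)$ onto $(aT_y)^\perp$. It is Lipschitz in $a$ by induction. By \eqref{whitney}, the gradient of $N_j^a\nu_j^a$ at $az$ is a sum of boundedly many terms
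$$
\chi_j\varphi_\alpha\,\nu^a_j(ay_\alpha)+\langle\nu^a_j(ay_\alpha),a(z-y_\alpha)\rangle\,a^{-1}\nabla(\chi_j\varphi_\alpha).
$$
Each is Lipschitz in $a$, because $|z-y_\alpha|\,|\nabla(\chi_j\varphi_\alpha)|\le C$. This proves the claim off $Y_j$, and on $Y_j$ it follows by continuity.

Since $|\lambda z|\le C$ on $\sigma^0K$, the claim also holds for $U^{\sigma^0,a}$. Let $(\Xi_{\sigma^0})$ be the partition of unity formed by the multilinear hat functions of $\log_2\sigma$, and define
$$
U_\sigma=\sum_{\sigma^0}\Xi_{\sigma^0}(\sigma)\,U^{\sigma^0,\sigma/\sigma^0}.
$$
Convex combinations preserve (G1)--(G3). The gradients are bounded by (G2), so the claim gives (G4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pot}]
We apply the proposition to the graph of the losses and let the weights of the added coordinates tend to zero. Put $p=n+N$ and
$$
\Phi(\theta)=(\theta,\ell_1(\theta),\dots,\ell_N(\theta)).
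$$
Let $K$ contain $\Phi(\Theta)$, and let $\cM$ consist of the manifolds $\Phi(S)$ with $S$ as in \eqref{proj}. For $\sigma\in(0,1]^n$ and $\epsilon\in(0,1]$ put $\tilde\sigma=(\sigma,\epsilon,\dots,\epsilon)$. Let $D^\epsilon_\sigma(\theta)$ be the first $n$ components of $\nabla U_{\tilde\sigma}(\sigma\theta,0)$.

By (G2)--(G4) these maps are bounded and locally equicontinuous in $(\sigma,\theta)$. Along a sequence $\epsilon\to0$ they converge locally uniformly to a map $D_\sigma(\theta)$. Along the same sequence, $U_{\tilde\sigma}(\sigma\theta,0)$ converges to a $C^1$ function $\bar U_\sigma(\theta)$ with $\bar U_\sigma(0)=0$ and $\nabla\bar U_\sigma=\sigma D_\sigma$. Given $h$, set
$$
\sigma=(\uh/h)^{1/2},\qquad V_h=\bar U_\sigma/\uh,\qquad\text{so that}\qquad X_h=D_\sigma/\sigma .
$$

Let $\theta\in S$. By (G1), the vector $\nabla U_{\tilde\sigma}(\tilde\sigma\Phi(\theta))/\tilde\sigma$ is tangent to $\Phi(S)$. So its first $n$ components form a vector $\xi^\epsilon\in T_\theta S$, and its $(n+k)$-th component is $d(f_k|_S)(\xi^\epsilon)$. By \eqref{proj} and (G2),
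$$
\langle g,\xi^\epsilon\rangle=\cE(\ell_k(\theta))+O(\ell_k(\theta))\qquad\text{for }g\in\partial f_k(\theta).
$$
The points $\tilde\sigma\Phi(\theta)$ and $(\sigma\theta,0)$ are $O(\epsilon)$ apart and have the same first $n$ coordinates. Thus (G3) gives $\xi^\epsilon\to X_h(\theta)$. This proves (a). It also shows that $X_h(\theta)\in T_\theta S$, which is the second part of (b). The first part of (b) follows from (G2).

Note that $\|x\|_h=\uh^{-1/2}|\sigma x|$. With $s=|\sigma(\theta-\theta')|$, (G3) gives
$$
|D_\sigma(\theta)-D_\sigma(\theta')|\le\tfrac12s\log\kappa(h)+C\phi(s).
$$
Since $\phi(s)\le(s+\tau)\log(e+1/\tau)$, we obtain (c).

Finally, $|D_\sigma|\le C$, and hence $|\bar U_\sigma|\le C$. For $h'$ as in (d) we have $|\log\sigma-\log\sigma'|\le C\alpha$. By (G4), both $|D_\sigma-(\sigma/\sigma')D_{\sigma'}|$ and $|\bar U_\sigma-\bar U_{\sigma'}|$ are at most $C\alpha$. This gives (d).
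\end{proof}

\section{Proof of Theorems \ref{thm:online} and \ref{thm:stoch}}\label{pf:regret}
Translate so that $0\in\Theta$, and take $V_h$ and $X_h$ from Theorem \ref{thm:pot}. Call a box $\Theta'\subset\Theta$ \emph{good} if $\langle\mathbf n,X_h(\theta)\rangle\ge0$ for every $h$, every $\theta\in\Theta'$ and every $\mathbf n$ in the outward normal cone of $\Theta'$ at $\theta$. By (b), the box $\Theta$ is good and $|X_h|\le C$.

\begin{lemma}\label{lem:master}
Run \eqref{scheme} on a good box with arbitrary vectors $|g_t|\le G$, and put $X_t=X_{h_t}(\theta_t)$. Then, for all $T$,
$$
\sum_{t<T}\langle g_t,X_t\rangle\le C\Lambda_T(1+B_T),
$$
where $C$ depends only on $C_0,\Theta,\mu$ and $G$.
\end{lemma}

\begin{proof}
Put
$$
u_t^2=\sum_ih_{t+1,i}m_{t+1,i}^2,\qquad \alpha_t=\max_i\log\frac{h_{t,i}}{h_{t+1,i}},\qquad \tau=\frac1{2+T}.
$$
Monotonicity of the steps gives $\sqrt{h_{t+1,i}}\,|m_{t+1,i}|\le\sum_{s\le t}\mu^{t-s}\sqrt{h_{s+1,i}}\,|g_{s,i}|$. By Young's convolution inequality and the definitions,
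\begin{equation}\label{sums}
\sum_{t<T}u_t^2\le\frac{B_T}{(1-\mu)^2},\qquad\sum_{t<T}\alpha_t\le n\Lambda_T .
\end{equation}
Also $1/\uh_t\le B_T$ and $\log(\kappa(h_t)/\tau)\le\Lambda_T$ for $t\le T$.

The step is $\Delta_t=\theta_{t+1}-\theta_t=-h_{t+1}(m_{t+1}+\mathbf n_t)$, with $\mathbf n_t$ in the normal cone at $\theta_{t+1}$. It satisfies $\|\Delta_t\|_{h_{t+1}}\le u_t$. Since the box is good, and by (c),
\begin{align*}
\langle m_{t+1},X_{t+1}\rangle&\le-\langle\Delta_t,\nabla V_{h_{t+1}}(\theta_{t+1})\rangle\\
&\le V_{h_{t+1}}(\theta_t)-V_{h_{t+1}}(\theta_{t+1})+C\Lambda_T(u_t^2+\tau^2B_T).
\end{align*}
By (d), $|V_{h_{t+1}}-V_{h_t}|\le C\alpha_tB_T$; when $\alpha_t>1$ this follows from the bound on $|V_h|$. Summing and using \eqref{sums} and $T\tau^2\le1$, we get
\begin{equation}\label{first}
\sum_{t<T}\langle m_{t+1},X_{t+1}\rangle\le C\Lambda_TB_T .
\end{equation}

Since $g_t=m_{t+1}-\mu m_t$ and $m_0=0$,
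\begin{align*}
\sum_{t<T}\langle g_t,X_t\rangle={}&(1-\mu)\sum_{t<T}\langle m_{t+1},X_{t+1}\rangle+\mu\langle m_T,X_T\rangle\\
&+\sum_{t<T}\langle m_{t+1},X_t-X_{t+1}\rangle .
\end{align*}
The first term is controlled by \eqref{first}. The second is bounded because $|m_t|\le G/(1-\mu)$. In the last sum, a term with $\alpha_t>1$ is at most $C\alpha_t$. By (c) and (d), a term with $\alpha_t\le1$ is at most
$$
Cu_t\big[\alpha_tB_T^{1/2}+\Lambda_T(u_t+\tau B_T^{1/2})\big]\le C\alpha_tB_T+C\Lambda_T(u_t^2+\tau^2B_T).
$$
Another use of \eqref{sums} completes the proof.
\end{proof}

Choose $\epsilon_0$ so that $\cE(s)-C_0s\ge\phi(s)/2$ for $0\le s\le\epsilon_0$. The excess losses are bounded, so (a) gives
\begin{equation}\label{euler}
\phi(\ell_k(\theta))\le2\langle g,X_h(\theta)\rangle+C\,\mathbf 1_{\{\ell_k(\theta)>\epsilon_0\}}\qquad\text{for }g\in\partial f_k(\theta).
\end{equation}
Summing \eqref{euler} and applying Lemma \ref{lem:master} proves the second inequality in \eqref{main}. The first holds because $R(T)\le\sum_{t<T}\ell_{k_t}(\theta_t)$. This proves Theorem \ref{thm:online}(i).

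For (ii), translate $\theta^*$ to the origin. Construct the potential on a box centered at $0$ on which the origin minimizes every $f_k$. For $\delta$ small, all $\ell_k$ are at most $\epsilon_0$ on $[-\delta,\delta]^n$, and by (b) each $X_{h,i}(\theta)$ is a nonnegative multiple of $\theta_i$ there. An outward normal vector of a box containing $0$ satisfies $\mathbf n_i\theta_i\ge0$ for all $i$. Hence every such box of diameter at most $\delta$ is good, and on it $\cN_T=0$.

In the stochastic setting, $X_t$ is bounded and $\cF_t$-measurable, and $\{t<T\}\in\cF_t$. Therefore
$$
\E\sum_{t<T}\langle g_t,X_t\rangle=\E\sum_{t<T}\big\langle\E[g_t\mid\cF_t],X_t\big\rangle .
$$
Apply \eqref{euler} on the right and Lemma \ref{lem:master}, which holds for every sample path, on the left. This proves Theorem \ref{thm:stoch}. \qed

\section{Proof of Corollaries \ref{cor:online} and \ref{cor:stoch}}\label{pf:cor}
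\begin{proof}[Proof of Corollary \ref{cor:online}]
The functions $F_k$ satisfy Assumption \ref{asp}, and $F_k-\min_\Theta F_k$ is comparable to $\ell_k$ on $\Theta$. By \eqref{energy},
$$
B_T\le\sum_i\frac1{2\eta r_{T,i}}+n\max_{k}\max_\Theta F_k .
$$
Theorem \ref{thm:online} applied to the $F_k$ gives (i), after $\epsilon_0$ is multiplied by a constant.

For the other two rules the gradients are bounded, so $\Lambda_T\le C\log T$. Moreover $\sum_{t<T}g_{t,i}^2/\sqrt{A_{t+1,i}}\le2\sqrt{A_{T,i}}$. Hence $B_T\le C\sum_i\sqrt{A_{T,i}}$ for \eqref{adagrad}, and $B_T\le C\log T\sum_i\sqrt{A_{T,i}}$ for \eqref{stable}. This gives both regret bounds. For \eqref{stable} we also have
$$
h_{t+1,i}^2g_{t,i}^2\le\eta^2\int_{A_{t,i}}^{A_{t+1,i}}\frac{ds}{s\log^2s}=\eta^2(\tilde r_{t,i}-\tilde r_{t+1,i}),
$$
and $\tilde r_{0,i}=1$. Since $|\theta_{t+1,i}-\theta_{t,i}|\le\sum_{s\le t}\mu^{t-s}h_{s+1,i}|g_{s,i}|$, Young's inequality gives the stability bound.
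\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stoch}]
The bounds just obtained for $\Lambda_T$ and $B_T$, together with Theorem \ref{thm:stoch}, give the first assertion of (i), even with $\phi(\ell)$ in place of $\ell$. The second follows from Markov's inequality, since $\phi(\beta/\sqrt T)\ge\beta\log T/(4\sqrt T)$ for $\beta\le T^{1/4}$.

For (ii), let $T'=\min\{T,T_\Theta\}$. The iterates with $t<T'$ agree with those of the projected method, so the proof of Theorem \ref{thm:stoch} applies up to $T'$. It remains to bound $\E\cN_{T'}$. Steps have length at most $\eta\sqrt n$, so for $t<T'$ smoothness gives
$$
f(\theta_{t+1})\le f(\theta_t)-\langle\nabla f(\theta_t),h_tg_t\rangle+C\sum_i(h_{t,i}-h_{t+1,i})+C|h_{t+1}g_t|^2 .
$$
The last two terms sum to at most $C\log T$. Also $h_{t,i}\ge1/(C\sqrt T)$. Taking expectations, we obtain
$$
\E\sum_{t<T'}|\nabla f(\theta_t)|^2\le C\sqrt T\log T .
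$$
By compactness, $|\nabla f|$ has a positive lower bound on $\Theta\cap\{\ell\ge\epsilon_0\}$. Hence $\E\cN_{T'}\le C\sqrt T\log T$.
\end{proof}

\section{Proof of Theorem \ref{thm:full}}\label{pf:full}
Let
$$
D=\begin{pmatrix}1&0\\0&2\end{pmatrix},\qquad H_1=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}.
$$
The matrix $D^{-1}H_1$ has positive determinant and is not symmetric. Its polar decomposition is therefore $D^{-1}H_1=OS^{-1}$, where $S$ is positive definite and $O\neq\pm I$ is a rotation. Put $q(x)=\frac12\langle x,Sx\rangle$. For $x\ne0$, the vectors $H_1\nabla q(x)=DOx$ and $Dx$ are linearly independent.

Let $\varrho=(x_1^4+x_2^2)^{1/4}$, and let $\mathcal P$ be the span of $\varrho^6$, $x_1\varrho^5$ and $x_2\varrho^4$. Each $P\in\mathcal P$ satisfies $P(sx_1,s^2x_2)=s^6P(x)$ for $s>0$, and hence $\langle\nabla P,Dx\rangle=6P$. The function $P^2$ is semialgebraic and vanishes at $0$. It is $C^2$, since its derivatives of order at most two are smooth off $0$ and have positive weighted degree. At each $x\ne0$ the gradients of the three spanning functions span $\R^2$, because $x_1$ and $x_2$ are smooth functions of them.

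For each $x$ with $q(x)=1$ and each sign, we can therefore choose $P\in\mathcal P$ with
$$
\langle\nabla P(x),Dx\rangle=1,\qquad\langle\nabla P(x),H_1\nabla q(x)\rangle=\pm1 .
$$
Then $P(x)=1/6$. By compactness there are finitely many losses $f_k=P_k^2$ and a number $\beta_1\in(0,1)$ with the following property. At each point of the annulus $\mathcal A=\{|q-1|\le\beta_1\}$, and for each sign, some $k$ satisfies
$$
f_k\ge\beta_1,\qquad\pm\langle\nabla q,H_1\nabla f_k\rangle\ge\beta_1 .
$$
Start in $\mathcal A$ and iterate $x_{t+1}=x_t-\tau H_1\nabla f_{k_t}(x_t)$. Choose $k_t$ with the plus sign when $q(x_t)\ge1$, and with the minus sign otherwise. For $\tau\le\tau_0$ with $\tau_0$ small, $q$ decreases in the first case and increases in the second, by at most $\beta_1$. So the iterates remain in $\mathcal A$.

Finally, let $D_s=\operatorname{diag}(s,s^2)$ and $\theta_t=D_sx_t$. Since $f_k(D_sx)=s^{12}f_k(x)$,
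$$
\theta_{t+1}=\theta_t-\tau H\nabla f_{k_t}(\theta_t),\qquad H=s^{-12}D_sH_1D_s .
$$
This matrix satisfies $H_{12}=\gamma\sqrt{H_{11}H_{22}}$. For $s\le1$ we have $|\theta_t|\le Cs$ and $\beta_1s^{12}\le f_{k_t}(\theta_t)\le Cs^{12}$. Taking $s$ small and $\beta=\beta_1s^{12}$ completes the proof. \qed

\end{document}
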